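\documentclass[11pt]{article}
\usepackage[a4paper,textwidth=170mm,top=20mm,bottom=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx,booktabs}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dd}{\,\mathrm{d}}
\title{Self-calibrating references: Founder-level outcomes from aggregate counts when the mean founder number is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An aggregate count mixes the number of founders in a culture with the outcomes they produce. Wang recently showed that a proportional reference separates the two, provided that the mean founder number is calibrated in another experiment. We remove this requirement for references that track actual founder number. Assuming neither the mean nor the type of reference to be known, we determine every founder outcome law compatible with the data. For an actual-founder reference, the only ambiguity is a regrouping of founders into blocks of equal size. When the possible founder numbers are known to have greatest common divisor one, the outcome law, the seeding law and the gain of the reference are all identified. We then determine the statistical cost. With $n$ cultures the local minimax error is $n^{-\omega/2+o(1)}$, where $\omega\in(0,1]$ is the harmonic measure, seen from the origin, of the image of the unit disc under the outcome generating function. One estimator attains this exponent without knowing it. The same estimator attains the parametric exponent $1/2$ whenever founder outcomes are bounded. No parametric form is assumed for seeding, outcomes or reference noise.
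\end{abstract}

\section{Can an experiment reveal how many founders it had?}
Two plates are seeded with Poisson numbers of cells. The first has five founders per well on average, each of which yields one target cell with probability $0.4$ and none otherwise. The second has ten founders per well and success probability $0.2$. Both carry a reference signal proportional to founder number, with unknown gain, and on both the signal averages eight units. The target counts have the same Poisson distribution. Must someone count founders before the plates can be told apart?

In this example no one must. Each additional target cell implies one additional founder. A well with $Y$ targets has expected reference $4.8+1.6Y$ on the first plate and $6.4+0.8Y$ on the second, and the slope is the signal of a single founder. Parametric arguments of this kind are familiar; binomial fluctuations have been used, for instance, to convert fluorescence into molecule numbers \cite{rosenfeld}. The calculation relies on knowing both the seeding distribution and the size of a successful clone. We ask what survives when neither is known.

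Our starting point is the Pachinko framework of Wang \cite{wang}. Its two main identities recover an arbitrary founder outcome law from aggregate counts and a reference, and both take the mean founder number as a calibrated input. Wang supports this requirement with two examples of nonidentifiability: adding silent founders under an intensity reference, and regrouping founders under an actual-founder reference. We prove that, within each design, these examples exhaust the ambiguity. The second is so rigid that a qualitative fact, such as the possibility of a well with exactly one founder, excludes it.

Several older traditions bear on the question. Decompounding recovers the summands of a random sum when the law of their number is specified \cite{buchmann,bogsted,belomestny}. Klonecki identified mixed compound Poisson laws under restrictions on both the summands and the mixing distribution \cite{klonecki}. The recovery of a shared latent variable from two measurements goes back to Kotlarski \cite{kotlarski}, and was developed for pairs of random sums by Choike, Kotlarski and Smith \cite{choike}. Inferring an unknown unit from the lattice on which measurements lie is also classical \cite{kendall,lithiaote}. Here the reference is constrained only through its conditional mean, so its values need show no lattice at all. The lattice belongs to a latent variable, and most of the work lies in establishing how precisely its spacing can be learned.

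\section{The measurements and the missing number}
A culture contains $F$ founders with outcome counts $V_1,\dots,V_F$. As in \cite{wang}, these counts are independent of one another and of seeding, with a common generating function $\phi(y)=\E[y^V]$. The founder success probability is $p=1-\phi(0)>0$, and the mean founder number is $m=\E[F]\in(0,\infty)$. We observe the total $Y=V_1+\dots+V_F$ and a reference $Z\ge0$.

In the \emph{actual-founder design}, the law of $F$ is arbitrary and $\E[Z\mid F,Y]=cF$ for a gain $c>0$. In the \emph{intensity design}, $F$ is Poisson with mean $\lambda H$ given a latent exposure $H$, and $\E[Z\mid H,Y]=cH$. Three functions are determined by the observations alone:
\begin{equation}\label{eq:obs}
G(s)=\E[s^Y],\qquad B(s)=\E[Zs^Y],\qquad \Psi(y)=\int_y^1\frac{G'(s)}{B(s)}\dd s .
\end{equation}
Wang's identities \cite[Propositions 2 and 3]{wang} read
\begin{equation}\label{eq:wang}
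\phi=1-\frac{\E[Z]}{m}\,\Psi\quad\text{(intensity)},\qquad
\phi=\exp\Bigl\{-\frac{\E[Z]}{m}\,\Psi\Bigr\}\quad\text{(actual founder)}.
\end{equation}
To use them, an investigator must supply $m$ and must know which formula applies.

\section{Reading the scale from whole founders}
Let $T$ be the noiseless reference signal: $cF$ in the actual-founder design and $cH$ in the intensity design. In both,
\begin{equation}\label{eq:laplace}
G(y)=\E\bigl[e^{-T\Psi(y)}\bigr],\qquad 0<y\le1 .
\end{equation}
Plotting $G$ against $\Psi$ therefore traces the Laplace transform of $T$, which determines its distribution. In the actual-founder design that distribution lives on the multiples of $c$.

Call seeding \emph{aperiodic} if the possible values of $F$ have greatest common divisor one. Every mixed Poisson law qualifies, including negative binomial and zero-inflated Poisson laws. For aperiodic seeding,
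\begin{equation}\label{eq:self}
c=\max\{a>0:\Pp(T\in a\N)=1\},\qquad m=\E[Z]/c,\qquad \phi=e^{-c\Psi},
\end{equation}
and $F$ is distributed as $T/c$. No calibrated quantity enters. Once $m$ is recovered, it can also be inserted into the joint-outcome identities of \cite{wang}.

\subsection{What if founders arrive in blocks?}
Aperiodicity is not needed to describe what the data say. If the possible values of $F$ have greatest common divisor $d$, the compatible outcome laws are exactly those powers $\phi^{d/k}$, $k=1,2,\dots$, that are generating functions. The corresponding mean founder numbers are $km/d$ (Proposition~\ref{prop:sets}). An external calibration thus only selects an integer, and any bound that isolates one of these multiples does as well as an exact value.

The two-daughter example of \cite{wang} illustrates the possibilities. Its operation arm has $\phi(y)=0.68+0.24y+0.08y^2$, which is not a square. When that arm is seeded by a mixed Poisson law, the data admit only one outcome law, even to an analyst who assumes nothing about seeding. The sham arm has $\phi(y)=(0.8+0.2y)^2$. It admits one further description, in which each daughter is called a founder and every well has an even number of founders. If every sham well contains exactly five founders, the compatible means are $1$, $2$, $5$ and $10$.

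\subsection{Which reference was used?}
Data from an actual-founder design can be imitated by an intensity design if and only if the outcome law is compound Poisson. A bounded outcome never is. Among models with bounded outcomes, the data therefore also determine which formula in \eqref{eq:wang} applies.

The intensity design does not calibrate itself. It identifies the law of $V$ given $V>0$ and leaves $p$ free in $(0,1]$. The two references, which have parallel roles in \eqref{eq:wang}, carry very different information when $m$ is unknown. Appendix~\ref{app:sets} proves these statements.

\section{How many cultures replace a calibration?}
A Laplace transform on an interval is usually a very unstable description of a distribution, so \eqref{eq:self} might be expected to have little statistical content. In fact the error decreases as a power of the number $n$ of independent cultures, and the power can be found exactly.

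Regard $\phi$ as a map of the closed complex unit disc $\Db$ into itself, and define the harmonic measure
\begin{equation}\label{eq:omega}
\omega(\phi)=\Pp\bigl(\text{planar Brownian motion from $0$ visits $\phi(\Db)$ before reaching the unit circle}\bigr).
\end{equation}
Suppose that seeding is aperiodic and that an actual-founder reference has bounded second moment. Then the best attainable error for $p$, and also for $m$, is
\begin{equation}\label{eq:rate}
n^{-\omega(\phi)/2+o(1)}.
\end{equation}
The statement is local minimax and holds around every such model. Each smaller exponent is attained uniformly on some neighborhood of the model (Proposition~\ref{prop:upper}). No larger exponent is attained uniformly on any neighborhood, by any estimator (Proposition~\ref{prop:lower}). The upper bound also covers each probability $\Pp(V=k)$, and requires no moment of $V$.

The exponent is comparable to the founder success probability:
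\begin{equation}\label{eq:bounds}
\frac2\pi\arcsin\frac{p}{2-p}\le\omega(\phi)\le\min\Bigl\{1,\frac{p}{1-p}\Bigr\},
\end{equation}
with equality on the right for binary outcomes. Around a binary law with $p=1/3$ the optimal error is $n^{-1/4+o(1)}$, and with $p=1/5$ it is $n^{-1/8+o(1)}$. With $m$ known it is of order $n^{-1/2}$. External calibration is thus most valuable when successes are rare and clone sizes are unrestricted.

\subsection{An estimator that uses as few founders as possible}
Collect the models whose functions $G$ and $B$ agree with their empirical versions to within a tolerance, such as $n^{-1/2}\log n$. Among them, select one whose mean founder number is essentially the smallest. Minimizing a functional over a confidence set is Donoho's device for one-sided inference \cite{donoho}. Here it discards explanations that split a founder into several fictitious ones. The procedure does not use $\omega$.

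It also adapts to favorable cases. If $\phi$ is zero or negative somewhere inside the unit disc, the error is at most a constant times the tolerance. This happens, for example, when more than half of the founders produce an odd count. The same is true whenever the outcomes are bounded, whatever the value of $p$, and the estimator need not be told that they are. In both cases a tolerance proportional to $n^{-1/2}$ gives error $O(n^{-1/2})$ at any fixed confidence level, so omitting the calibration does not change the order of the error. There is no conflict with \eqref{eq:rate}, because every full neighborhood of a bounded law contains unbounded ones.

\subsection{Why a random path appears}
The following outline is a guide to the proofs. Let $f$ be the generating function of $F$. A rival model whose gain is larger by a factor $\tau$ must have outcome law close to $\phi^\tau$. Its seeding law must then satisfy $\tilde f(x^\tau)\approx f(x)$ on $\phi(\D)$, the region that the data reveal. For $\tau$ near one, the left side jumps by an amount proportional to $\tau-1$ across the negative axis, while the right side has no jump. Detecting the wrong gain requires carrying information from $\phi(\D)$ to the origin, where the jump begins.

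It is well known that harmonic measure governs the loss of accuracy in such continuation \cite{walsh,trefethen}. The closest statistical precedent is lossy population recovery. Building on Moitra and Saks \cite{moitra}, Polyanskiy, Suresh and Wu \cite{psw} obtained the exponent on the right of \eqref{eq:bounds} for estimating, in our notation, $\Pp(F=0)$ when outcomes are binary and $p$ is known. In the present problem the outcome law is arbitrary and unknown, and is itself the target.

\section{What is established, and what remains open}
For an actual-founder reference, the calibrated mean in the recovery theorem of \cite{wang} can be replaced by aperiodic seeding. Without either assumption we have described the identified set exactly, and under aperiodicity we have found the optimal error exponent. Table~\ref{tab:prior} relates these results to earlier work.

Independence between founders, invariance of their outcome law and proportionality of the reference remain assumptions. The upper and lower bounds in \eqref{eq:rate} agree in the exponent, but we have not determined the factor $n^{o(1)}$. The lower bound uses the freedom to vary the reference noise, so a fully specified noise law may permit faster recovery. The estimator is defined by a search over a countable family; we have not studied its computation or its performance at laboratory sample sizes. All numerical examples are exact calculations.

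\begin{table}[!htb]\centering\small
\caption{Closest earlier results and what is added here.}\label{tab:prior}
\begin{tabularx}{\linewidth}{@{}p{1.6in}LL@{}}\toprule
Earlier work & Information used & Present result\\\midrule
Pachinko \cite{wang} & Mean founder number and type of reference & Exact identified sets without either; optimal error exponent.\\
Decompounding \cite{buchmann,bogsted,belomestny} & Specified law of the number of summands & That law is unknown and is itself identified.\\
Paired random sums \cite{choike} & A second random sum with the same count & Only the conditional mean of the second channel is restricted.\\
Quantum estimation \cite{kendall,lithiaote} & Measurements near a lattice & The lattice is latent and the noise law is unknown.\\
Population recovery \cite{moitra,psw} & Known binary channel; linear target & An unknown count channel is the target.\\\bottomrule
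\end{tabularx}\end{table}

\appendix\numberwithin{equation}{section}
\section{Identified sets: formal statements and proofs}\label{app:sets}
Throughout, the $V_i$ are independent and identically distributed on $\N$, are independent of the seeding variables, and satisfy $\phi\not\equiv1$. Also $0<m<\infty$ and $Z\ge0$. An \emph{explanation} of a law $P$ of $(Y,Z)$ is a model of either design that produces exactly that joint law.

\begin{proposition}[All explanations of an observed law]\label{prop:all}
Suppose that $P$ has an explanation. Then equation~\eqref{eq:laplace} holds for exactly one distribution of a nonnegative variable $T$. Let $f$ and $\phi$ be probability-generating functions and let $c>0$.
\begin{enumerate}
\item[(i)] $P$ has an actual-founder explanation with parameters $(f,\phi,c)$ if and only if $T/c$ is integer valued with generating function $f$, and $\phi=e^{-c\Psi}$ on $(0,1]$.
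\item[(ii)] $P$ has an intensity explanation with outcome law $\phi$ if and only if $\phi=1-\beta\Psi$ on $(0,1]$ for some $\beta>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first repeat the calculations behind \eqref{eq:wang}. In an actual-founder explanation,
\begin{equation}\label{eq:GB}
G=f(\phi),\qquad B=c\,\phi f'(\phi),\qquad \frac{G'}{B}=\frac{\phi'}{c\phi}.
\end{equation}
The last identity holds at every point of the open unit disc where $B\ne0$, including all of $(0,1)$. Hence $\Psi=-c^{-1}\log\phi$. In an intensity explanation, $G'=\lambda\phi'\,\E[He^{\lambda H(\phi-1)}]$ and $B=c\,\E[He^{\lambda H(\phi-1)}]$, so $\Psi=(\lambda/c)(1-\phi)$. With $T=cF$ or $T=cH$, respectively, both cases give
\begin{equation}\label{eq:clock}
\E[y^Y\mid T]=e^{-T\Psi(y)},\qquad \E[Z\mid T,Y]=T.
\end{equation}
Thus \eqref{eq:laplace} holds. Since $\Psi$ is continuous, nonnegative and nonconstant, that equation prescribes the Laplace transform of $T$ on an interval. By analyticity and uniqueness of Laplace transforms, it determines the law of $T$. This proves the first claim and necessity in (i) and (ii).

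For sufficiency, draw $T$ from this law. In case (i) put $F=T/c$. In case (ii) put $H=T$, take gain one, and let $F$ be conditionally Poisson with mean $H/\beta$. Give the founders independent outcomes with generating function $\phi$. The first identity in \eqref{eq:clock} holds, so $(T,Y)$ has the same law as in the original explanation. Finally draw $Z$ from its original conditional law given $(T,Y)$. This reproduces $P$, and the second identity in \eqref{eq:clock} is the required reference condition.
\end{proof}

\begin{proposition}[Recovery without calibration]\label{prop:sets}
Let $P$ arise from an actual-founder model, and let $d$ be the greatest common divisor of the support of $F$.
\begin{enumerate}
\item[(i)] The founder number, outcome law and gain in the actual-founder explanations of $P$ are, in distribution, exactly
\[
\bigl(kF/d,\ \phi^{d/k},\ cd/k\bigr),
\]
where $k\ge1$ ranges over the integers for which $\phi^{d/k}$ is a probability-generating function. The value $k=1$ always occurs and is the only one with aperiodic seeding. In particular, \eqref{eq:self} holds when $d=1$.
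\item[(ii)] $P$ has an intensity explanation if and only if $V$ is compound Poisson.
\end{enumerate}
If instead $P$ arises from an intensity model, the outcome laws of its intensity explanations are exactly $1-q+q\,\E[y^V\mid V>0]$ with $0<q\le1$.
\end{proposition}
\begin{proof}
The support of $T=cF$ generates the group $cd\,\mathbb Z$. Hence $T/\tilde c$ is integer valued exactly when $\tilde c=cd/k$ for an integer $k\ge1$. In that case $e^{-\tilde c\Psi}=\phi^{d/k}$, and the support of $T/\tilde c$ has greatest common divisor $k$. Proposition~\ref{prop:all}(i) gives (i).

For (ii), the equation $\tilde\phi=1-\beta\Psi$ is equivalent to $\phi=\exp\{(c/\beta)(\tilde\phi-1)\}$. It can be satisfied by a generating function $\tilde\phi$ and some $\beta>0$ exactly when $V$ is compound Poisson.

In an intensity model, $\Psi(y)$ is a positive multiple of $1-\E[y^V\mid V>0]$. The functions $1-\beta\Psi$ therefore have the stated form with $q>0$, and their coefficients are nonnegative exactly when $q\le1$.
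\end{proof}

\section{The exponent and its geometry}\label{app:geometry}
Write $\D_r=\{x\in\mathbb C:|x|<r\}$ and $\D=\D_1$. Let $\omega_R(A)$ be the probability that Brownian motion from $0$ visits $A$ before reaching $|x|=R$. Put $K=\phi(\Db)$, so that $\omega(\phi)=\omega_1(K)$, and let $K^\eta$ be the closed $\eta$-neighborhood of $K$. We use standard facts about planar Brownian motion and harmonic measure \cite{lawler}.

\begin{proposition}[Continuity and size of the exponent]\label{prop:omega}
The bounds \eqref{eq:bounds} hold, with equality on the right for binary outcomes. Moreover,
\[
\lim_{r\uparrow1}\omega_1\bigl(\phi(\Db_r)\bigr)=\omega(\phi)=\lim_{\eta\downarrow0}\omega_{1+2\eta}(K^\eta).
\]
\end{proposition}
\begin{proof}
If $p=1$, then $\phi(0)=0$ and every quantity equals one. Let $p<1$. The set $K$ lies in the disc $|x-(1-p)|\le p$, and equals it for binary outcomes. This disc contains $0$ if $p\ge1/2$. Otherwise consider the harmonic function $\operatorname{Re}\{(1+x)/(1-x)\}$. It is bounded between the two circles, and equals $0$ on the outer one, $(1-p)/p$ on the inner one and $1$ at the origin. The disc therefore has harmonic measure $p/(1-p)$.

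The set $K$ also contains $[1-p,1]$. With $\zeta=(1-x)/(1+x)$ and $h=p/(2-p)$, the map $\sqrt{\zeta^2-h^2}$ sends $\D\setminus[1-p,1]$ to the right half-plane, the slit to $[-ih,ih]$ and the origin to $\sqrt{1-h^2}$. The slit thus has harmonic measure $(2/\pi)\arcsin h$.

The sets $\phi(\Db_r)$ increase to the connected open set $U=\phi(\D)$, whose closure is $K$. Immediately after its first visit to $K$, Brownian motion almost surely closes arbitrarily small loops around the point visited. Every sufficiently small such loop meets $U$. Hence $\omega_1(U)=\omega_1(K)$, which gives the first limit.

The events in the second limit decrease as $\eta\downarrow0$, and the exit times from $\D_{1+2\eta}$ decrease almost surely to the exit time from $\D$. On their intersection the path visits $K$ no later than that time. The only point of $K$ on the unit circle is $1$, which is almost surely not the exit point. The second limit follows.
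\end{proof}

\subsection*{An annular coordinate}
Let $A\subset\D_R$ be compact, connected and symmetric about the real axis, with nonempty interior and containing a positive number. Its \emph{hull} $E$ is the union of $A$ and the bounded components of its complement. Suppose that $0\notin E$.

The doubly connected domain $\D_R\setminus E$ has a conformal map $W$ onto an annulus $1<|w|<e^\kappa$, with $|x|=R$ corresponding to $|w|=1$ \cite[Chapter 6]{ahlfors}. The map extends across that circle by reflection, and is unique once $W(-R)=1$. Set
\[
u=\kappa^{-1}\log|W|\ \text{ on }\Db_R\setminus E,\qquad u=1\ \text{ on }E.
\]
Then $u$ is continuous and $u(0)=\omega_R(A)$.

Uniqueness gives $W(\bar x)=\overline{W(x)}$, so the real points of the domain correspond exactly to the two real segments of the annulus. Consequently $E\cap\mathbb R$ is an interval, and it lies in $(0,\infty)$. It also follows that $W$ is positive and strictly increasing on $[-R,0]$. In particular,
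\begin{equation}\label{eq:cut}
u(x)\le u(0)<1\qquad(-R\le x\le0).
\end{equation}

The next statement is a form of the classical theory of approximation by bounded analytic functions \cite{walsh,erokhin}. We include its short proof.

\begin{proposition}[Approximation with controlled coefficients]\label{prop:approx}
Fix $0<a<b<1$. There is a constant $C$ with the following property. Let $\ell$ be analytic near $\{u\ge a\}$, with $|\ell|\le1$ and $\ell(\bar x)=\overline{\ell(x)}$ on that set. For every $\eps\in(0,1)$ there is a real power series $h(x)=\sum_kh_kx^k$ such that
\[
|h_k|\le C\eps^{-a}R^{-k},\qquad |h-\ell|+|h'-\ell'|\le C\eps^{b-a}\ \text{ on }E.
\]
\end{proposition}
\begin{proof}
Expand $\ell=\sum_{j\in\mathbb Z}\beta_jW^j$ on $\{a\le u<1\}$. The coefficients are real, and Cauchy's estimates give $|\beta_j|\le e^{-\kappa j}$ and $|\beta_{-j}|\le e^{\kappa aj}$ for $j\ge0$. Let $N=\lceil\kappa^{-1}\log(1/\eps)\rceil$ and $\ell_N=\sum_{j\ge-N}\beta_jW^j$. This function is analytic on $\Db_R\setminus E$ and is bounded by $C\eps^{-a}$ on $|x|=R$. On the curve $\Gamma=\{u=b\}$ we have $|\ell_N-\ell|\le C\eps^{b-a}$. Define
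\[
h(x)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\ell_N(\zeta)}{\zeta-x}\dd\zeta .
\]
Its Taylor coefficients are real and satisfy the stated bound. For $x$ inside $\Gamma$, move the contour to $\Gamma$ and subtract Cauchy's formula for $\ell$. Then $h-\ell$ is the Cauchy integral of $\ell_N-\ell$ over $\Gamma$. As $\Gamma$ is at positive distance from $E$, both remaining estimates follow.
\end{proof}

\section{Stability and estimation}\label{app:upper}
From now on all models have an actual-founder reference. A \emph{triple} $\theta=(f,\phi,c)$ consists of a seeding law of finite positive mean, an outcome law $\phi\not\equiv1$ and a gain. It determines $m$, and also $G$ and $B$ through \eqref{eq:GB}. A subscript $k$ denotes a Taylor coefficient, and $\|\cdot\|_1$ is the sum of the absolute coefficients.

Fix a triple $\theta_*=(f_*,\phi_*,c_*)$ with aperiodic founder number $F_*$, and a finite $M>c_*^2\E[F_*^2]$. Let $\mathcal P_\delta$ be the class of models satisfying
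\[
\E[Z^2]\le M,\qquad \|f-f_*\|_1+\|\phi-\phi_*\|_1+|c-c_*|<\delta .
\]
Jensen's inequality gives $c^2\E[F^2]\le M$ on this class. Fix $r\in(0,1)$ and measure error by
\[
\err(\tilde\theta,\theta)=|\tilde m-m|+\max_{|s|\le r}|\tilde\phi(s)-\phi(s)| .
\]
This controls the error in $p$ and, by Cauchy's estimate, in each $\Pp(V=k)$.

For a power series $g$ with summable coefficients, put $\|g\|=\sup_k|g_0+\dots+g_k|$. Summation by parts gives
\begin{equation}\label{eq:abel}
|g(s)|\le\|g\|\quad(0\le s\le1),\qquad |g(s)|\le\frac{2\|g\|}{1-|s|}\quad(|s|<1).
\end{equation}
Define $\rho(\tilde\theta,\theta)=\max\{\|\tilde G-G\|,\|\tilde B-B\|\}$.

\begin{proposition}[Stability of self-calibration]\label{prop:stable}
Assume one of the following:
\begin{enumerate}
\item[(a)] $0<\gamma<\omega(\phi_*)$;
\item[(b)] $\gamma=1$, and $\phi_*(\D)$ meets $(-1,0]$;
\item[(c)] $\gamma=1$, $\phi_*$ is a polynomial of degree at most $\bar v$, and $\mathcal P_\delta$ is restricted to models with $V\le\bar v$.
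\end{enumerate}
Then there are $\delta,C>0$ such that, for the triple $\theta$ of any model in $\mathcal P_\delta$, any triple $\tilde\theta$ and any $\eps\in(0,\delta)$,
\[
\rho(\tilde\theta,\theta)\le\eps\ \text{ and }\ \tilde m\le m+\eps
\quad\Longrightarrow\quad \err(\tilde\theta,\theta)\le C\eps^\gamma .
\]
The rival $\tilde\theta$ need not be aperiodic, bounded or close to $\theta_*$.
\end{proposition}
\begin{proof}
If the claim fails, there is a sequence of instances with $\theta\to\theta_*$, $\eps\to0$ and $\eps^{-\gamma}\err\to\infty$. We show that $\err=O(\eps^\gamma)$ along a subsequence. The sequence index is suppressed, and all limits and order symbols refer to it.

Bounded second moments give $m\to m_*>0$, and \eqref{eq:GB} gives $B\to B_*$ locally uniformly in $\D$. Put $\tau=\tilde c/c$ and $t=\tau-1$. Since $B(1)=cm$ and $\tilde m\le m+\eps$,
\begin{equation}\label{eq:mean}
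\tau\tilde m=m+O(\eps),\qquad t\ge-O(\eps).
\end{equation}

\emph{Step 1: reduction to the gain.} Consider paths that run from $1$ along the real axis towards $1/2$, and may then continue, with bounded length, in a fixed compact subset of $\{s\in\D:B_*(s)\ne0\}$. Call these paths admissible. The zeros of $B_*$ are isolated and avoid $(0,1)$. On admissible paths $|B|$ and $|\tilde B|$ are eventually bounded below, so $\log\phi$ and $\log\tilde\phi$ can be continued from their value $0$ at $s=1$.

For $1/2\le s\le1$, integration by parts gives
\[
\int_s^1\Bigl(\frac{\tilde G'}{\tilde B}-\frac{G'}B\Bigr)
=\Bigl[\frac{\tilde G-G}{\tilde B}\Bigr]_s^1+\int_s^1\frac{(\tilde G-G)\tilde B'}{\tilde B^2}+\int_s^1\frac{G'(B-\tilde B)}{B\tilde B}=O(\eps).
\]
Here we used \eqref{eq:abel}, the nonnegativity of $G'$ and $\tilde B'$, and the bounds $\int G'\le1$ and $\int\tilde B'/\tilde B^2\le1/\tilde B(1/2)$. On the rest of the path the integrand on the left is itself $O(\eps)$, by \eqref{eq:abel} and Cauchy's estimate. By \eqref{eq:GB}, uniformly along admissible paths,
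\begin{equation}\label{eq:power}
\tau^{-1}\log\tilde\phi(s)=\log\phi(s)+O(\eps),\qquad \log\phi(s)=O(1).
\end{equation}
Apply this on a circle $|s|=r'>r$ containing no zero of $B_*$. The maximum principle and \eqref{eq:mean} show that
\begin{equation}\label{eq:reduce}
\err(\tilde\theta,\theta)=O(|t|+\eps)\qquad\text{provided that }t\to0.
\end{equation}

Let $\Lambda(w)=\E[e^{w\tau\tilde F}]$ for $\operatorname{Re}w\le0$. On this half-plane $\Lambda$ has Lipschitz constant $\tau\tilde m=O(1)$. Since $\Lambda(\tau^{-1}\log\tilde\phi)=\tilde G$, equation~\eqref{eq:power} yields
\begin{equation}\label{eq:match}
\Lambda(\log\phi(s))=f(\phi(s))+O(\eps)
\end{equation}
along admissible paths.

\emph{Step 2: the gain is consistent.} Taking $s\in[1/2,1]$ in \eqref{eq:match} shows that $\Lambda(w)\to f_*(e^w)$ for $\log\phi_*(1/2)<w\le0$. The variables $\tau\tilde F$ have bounded means and are therefore tight. Uniqueness of Laplace transforms shows that they converge in law to $F_*$. Every support point of $F_*$ is thus at distance $o(1)$ from $\tau\mathbb Z$. By aperiodicity, $1$ is an integer combination of finitely many support points, so it too is at distance $o(1)$ from $\tau\mathbb Z$. Since $\liminf\tau\ge1$, this forces $\tau\to1$. Consequently $\tilde F$ converges in law to $F_*$.

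It remains to prove that $t=O(\eps^\gamma)$, and we may assume $t\ne0$. For a fixed odd integer $q$ and $0<y\le1$,
\begin{equation}\label{eq:jump}
\operatorname{Im}\Lambda(\log y+i\pi q)=\pi qt\,Q_q(y),\qquad
Q_q(y)=\sum_k\tilde f_k(-1)^ky^{\tau k}\,\frac{\sin(\pi qtk)}{\pi qt}.
\end{equation}
We have $|Q_q|\le\tilde m=O(1)$. The $k$th term is eventually bounded by $ky^{k/2}$, so $Q_q$ converges uniformly on compact subsets of $(0,1)$ to $Q(y)=-yf_*'(-y)$. The function $Q$ is analytic in $\D$ and is not identically zero.

\emph{Step 3: the image meets the negative axis.} Suppose that $U=\phi_*(\D)$ meets $(-1,0]$. As $U$ is open, there are $s_*\in\D$ and $y\in(0,1)$ with $\phi_*(s_*)=-y$ and $Q(y)\ne0$. Then $B_*(s_*)=c_*Q(y)\ne0$. Hurwitz's theorem provides points $s\to s_*$ with $\phi(s)=-y$, and these can be reached by admissible paths. At their endpoints $\log\phi(s)=\log y+i\pi q$, with $q$ odd and bounded. Pass to a subsequence on which $q$ is constant. Because $f(-y)$ is real, \eqref{eq:match} and \eqref{eq:jump} give $tQ_q(y)=O(\eps)$, and hence $t=O(\eps)$. This proves (b). It also proves (a) and (c) whenever $U$ meets $(-1,0]$, so we now assume that it does not.

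\emph{Step 4: continuation to the origin.} Assume (a). Using the principal logarithm, define
\[
\Delta(x)=\Lambda(\log x)-f(x),\qquad x\in\D\setminus(-1,0].
\]
This function is analytic and bounded by $2$. It extends continuously to the unit circle and to each side of the slit. By \eqref{eq:jump}, its jump across the slit at $-y$ is $2\pi it\,Q_1(y)$.

We claim that $\Delta=O(\eps)$ on each compact set $\Gamma\subset U$. Choose $r'<1$ such that $\Gamma\subset\phi_*(\D_{r'})$ and $B_*$ has no zero on $|s|=r'$. Eventually $\phi(\Db_{r'})$ avoids the slit and, by Hurwitz's theorem and compactness, contains $\Gamma$. Equation~\eqref{eq:match} gives $\Delta\circ\phi=O(\eps)$ on $|s|=r'$. The maximum principle proves the claim.

By Proposition~\ref{prop:omega} there is $r_1<1$ such that $A=\phi_*(\Db_{r_1})$ satisfies $\omega_1(A)>\gamma$. As $A$ avoids $(-\infty,0]$, its hull $E$ omits $0$. Take $W$, $\kappa$ and $u$ from Appendix~\ref{app:geometry}, with $R=1$. Since $\partial E\subset U$, we can fix $b\in(u(0),1)$ so close to one that the curve $\Gamma=\{u=b\}$ lies in $U$. By \eqref{eq:cut}, the slit lies between $\Gamma$ and the unit circle.

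The function $w(y)=W(-y)$ is positive and strictly decreasing on $[0,1]$, and $w(0)>e^{\kappa\gamma}$. Choose $0<y_1<y_2<1$ such that $Q$ has no zero in $(0,y_2]$ and $w(y_1)>e^{\kappa\gamma}$. Then choose $\beta>0$, a number $\alpha$, and $y_0\in(0,y_1)$, in that order, so that
\begin{equation}\label{eq:window}
\max\{e^{\kappa\gamma},w(y_2)\}<\alpha<y_1^\beta w(y_1),\qquad y_0^\beta w(0)<\alpha .
\end{equation}
These constants do not depend on the sequence index. Put $N=\lfloor\kappa^{-1}\log(1/\eps)\rfloor$ and $N'=\lfloor\beta N\rfloor$.

Apply Cauchy's theorem to $\Delta(x)x^{N'}W(x)^N$ on the slit region between $\Gamma$ and the unit circle. The integrand is at most $2$ in modulus on the circle, and is $O(\eps e^{\kappa N})=O(1)$ on $\Gamma$. The contribution of the two sides of the slit is therefore bounded:
\begin{equation}\label{eq:contour}
|t|\,\Bigl|\int_0^1Q_1(y)\,y^{N'}w(y)^N\dd y\Bigr|=O(1).
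\end{equation}
On $[y_0,y_2]$ the function $Q_1$ eventually has one sign and is bounded away from zero. On a fixed interval around $y_1$ the weight $y^{N'}w(y)^N$ is at least $\alpha^N$. The integral over $[y_0,y_2]$ thus has modulus at least a positive constant times $\alpha^N$. The integrals over $[0,y_0]$ and $[y_2,1]$ are $O(y_0^{\beta N}w(0)^N)$ and $O(w(y_2)^N)$, and both are $o(\alpha^N)$ by \eqref{eq:window}. Equation~\eqref{eq:contour} now gives $t=O(\alpha^{-N})=O(\eps^\gamma)$, which proves (a).

\emph{Step 5: bounded outcomes.} Assume (c). Since $U$ omits $0$, we have $\phi_*(0)>0$. We claim that the Taylor series of $\phi_*\log\phi_*$ has a negative coefficient at some index $k>\bar v$. Suppose not. Pringsheim's theorem says that a series with eventually nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. But $\phi_*\log\phi_*$ continues analytically along $[0,\infty)$, so its series would be entire. Then $\log\phi_*$ would extend to a meromorphic function with derivative $\phi_*'/\phi_*$. This is impossible, because $\phi_*'/\phi_*$ has a nonzero residue at each root of the nonconstant polynomial $\phi_*$.

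Call this negative coefficient $-\beta_*$. Since $B_*(0)>0$, equation~\eqref{eq:power} applies on a small disc about $0$ and gives $\tilde\phi=\phi+t\,\phi\log\phi+O(t^2+\eps)$ there. As $\phi_k=0$, Cauchy's estimate yields
\[
0\le\tilde\phi_k=t\{-\beta_*+o(1)\}+O(\eps).
\]
Thus $t\le O(\eps)$. Together with \eqref{eq:mean}, this gives $t=O(\eps)$ and proves (c).
\end{proof}

\subsection*{The estimator}
Given independent cultures $(Y_i,Z_i)$, $1\le i\le n$, define $G_n(s)=n^{-1}\sum_is^{Y_i}$ and $B_n(s)=n^{-1}\sum_iZ_is^{Y_i}$. Enumerate the triples in which $c$ is rational and $f,\phi$ are polynomials with rational coefficients. For a tolerance $\eps_n>0$, accept such a triple $\tilde\theta$ if
\[
\rho_n(\tilde\theta):=\max\{\|\tilde G-G_n\|,\|\tilde B-B_n\|\}<\eps_n .
\]
Let $\hat\theta$ be the first accepted triple whose mean is within $\eps_n$ of the infimum of the accepted means. If none is accepted, return a fixed triple. This rule is measurable and depends only on the data and the tolerance.

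\begin{proposition}[Attainable error]\label{prop:upper}
Under any of conditions (a)--(c) of Proposition~\ref{prop:stable}, there are $\delta,C>0$ such that, for every $n$ and every $\eps_n\in(0,\delta/2)$,
\[
\sup_{\mathcal P_\delta}\Pp\bigl(\err(\hat\theta,\theta)>C\eps_n^\gamma\bigr)\le\frac{16(1+M)}{n\eps_n^2}.
\]
In particular, take $\eps_n=n^{-1/2}\log n$. For each $\gamma<\omega(\phi_*)$ the error is then at most $n^{-\gamma/2}$ with probability tending to one, uniformly on some $\mathcal P_\delta$.
\end{proposition}
\begin{proof}
Let $\sigma_i$ be independent random signs. Symmetrization gives
\[
\E\|B_n-B\|^2\le4\,\E\sup_k\Bigl|\frac1n\sum_i\sigma_iZ_i\mathbf 1\{Y_i\le k\}\Bigr|^2 .
\]
Condition on the data and sort the cultures by $Y_i$. The sums on the right are then values of one martingale, and Doob's inequality bounds the right side by $16M/n$. In the same way $\E\|G_n-G\|^2\le16/n$. Hence $\rho_n(\theta)<\eps_n$ outside an event of probability at most $16(1+M)/(n\eps_n^2)$.

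By truncation and rounding, $\theta$ is a limit of enumerated triples $\tilde\theta$ in the sense that
\[
\sum_k(1+k)|\tilde f_k-f_k|+\|\tilde\phi-\phi\|_1+|\tilde c-c|\to0 .
\]
Their means tend to $m$. The series $\tilde G=\sum_k\tilde f_k\tilde\phi^k$ and $\tilde B=\tilde c\sum_kk\tilde f_k\tilde\phi^k$ tend to $G$ and $B$ in $\|\cdot\|_1$, by dominated convergence. When $\rho_n(\theta)<\eps_n$, these triples are eventually accepted. It follows that $\hat m\le m+\eps_n$ and $\rho(\hat\theta,\theta)\le2\eps_n$, so Proposition~\ref{prop:stable} applies. For the last assertion, use an exponent strictly between $\gamma$ and $\omega(\phi_*)$.
\end{proof}

If $m$ is known, select instead an accepted triple with $|\tilde m-m|\le\eps_n$. Then \eqref{eq:mean} gives $t=O(\eps_n)$ directly, and \eqref{eq:reduce} gives error $O(\eps_n)$. This is the calibrated benchmark used in the main text.

\section{A matching lower bound}\label{app:lower}
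\begin{proposition}[The exponent cannot be improved]\label{prop:lower}
For every $\delta>0$ and every $\gamma>\omega(\phi_*)$,
\[
\liminf_{n\to\infty}\ \inf_{\hat p}\ \sup_{\mathcal P_\delta}\Pp\bigl(|\hat p-p|>n^{-\gamma/2}\bigr)\ge\frac12,
\]
where the infimum is over all estimators based on $n$ cultures. The same holds with $m$ in place of $p$. Both bounds remain true among models in which seeding is aperiodic, $F$ and $Z$ have finite support, $V$ has an exponential moment, and $Z$ is independent of the outcomes given $F$.
\end{proposition}
\begin{proof}
We use Le Cam's two-point method \cite[Chapter 2]{tsybakov}. It suffices to find two models in $\mathcal P_\delta$ whose laws of $(Y,Z)$ have $\chi^2$ divergence $o(1/n)$, and whose values of $p$, and also of $m$, differ by more than $2n^{-\gamma/2}$. The laws of $n$ cultures then have total variation distance $o(1)$, so the two error probabilities of any estimator sum to at least $1-o(1)$.

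Rescaling $Z$, and adjusting $M$ and $\delta$, lets us take $c_*=1$. By moving a small amount of mass to zero, choose an aperiodic seeding law $f^\circ$ supported in some $\{0,\dots,k_0\}$, with $f^\circ(0)>0$, second moment below $M$, and $\|f^\circ-f_*\|_1<\delta/4$.

Suppose first that $\gamma>1$. Choose similarly a nonconstant polynomial outcome law near $\phi_*$ with positive constant term, and let $Z=F$. Fix $\gamma'\in(1,\gamma)$. Obtain a second model by moving mass $n^{-\gamma'/2}$ from a positive support point to zero, in both the seeding law and the outcome law. The two laws of $(F,V_1,\dots,V_{k_0})$ have divergence $O(n^{-\gamma'})=o(1/n)$, while $p$ and $m$ each change by at least $n^{-\gamma'/2}$. This settles the case $\gamma>1$. From now on $\omega(\phi_*)<\gamma\le1$.

\emph{Step 1: constants.} Choose $a$, $b$ and $\zeta>0$ with
\[
\omega(\phi_*)<a<b<1,\qquad (a+2\zeta)/b<\gamma .
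\]
Let $K=\phi_*(\Db)$. By Proposition~\ref{prop:omega} we can fix $\eta>0$ such that $\omega_R(K^\eta)<a$ for $R=1+2\eta$. The hull $E$ of $K^\eta$ omits $0$, since this probability is less than one, and it contains $1$. Take $u$ from Appendix~\ref{app:geometry}. By \eqref{eq:cut}, the set $\{u\ge a\}$ is a compact subset of $\D_R\setminus(-R,0]$. All powers and logarithms below are principal. Set
\[
\eps=n^{-1/(2b)},\qquad \xi=\eps^\zeta,\qquad t=\xi^2\eps^a,\qquad \tau=1+t,\qquad D=\lceil C_1\log n\rceil,
\]
where $C_1$ is a large constant. Then $t\,n^{\gamma/2}\to\infty$, and $D^j\xi\to0$ for each fixed $j$. Constants below do not depend on $n$, which is taken large.

\emph{Step 2: the two outcome laws.} Choose a polynomial outcome law $\phi^\circ$ with $\|\phi^\circ-\phi_*\|_1<\min(\eta,\delta)/4$. There is $\sigma>1$ such that $\phi^\circ(\Db_\sigma)$ lies in the interior of $E$. Let $\psi$ be the generating function with $\psi_k$ proportional to $(k+1)^{-2}\sigma^{-k}$, and put $\phi=(1-\alpha)\phi^\circ+\alpha\psi$. For a small fixed $\alpha>0$, the set $\phi(\Db_\sigma)$ still lies in the interior of $E$, and $\|\phi-\phi_*\|_1<\delta/2$.

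We check that $\phi^\tau$ is a generating function, using a weighted algebra as in Chover, Ney and Wainger \cite{chover}. The norm $\|g\|_\sigma=\sup_k(k+1)^2\sigma^k|g_k|$ satisfies $\|gh\|_\sigma\le C\|g\|_\sigma\|h\|_\sigma$, because $\sum_{j\le k}(j+1)^{-2}(k-j+1)^{-2}\le C(k+1)^{-2}$. The functions $1/\phi^\circ$ and $\log\phi^\circ$ are analytic near $\Db_\sigma$ and so have finite norm. If $\alpha$ is small enough, the logarithmic series shows that
\[
\log\phi=\log\{(1-\alpha)\phi^\circ\}+\log\Bigl\{1+\frac{\alpha\psi}{(1-\alpha)\phi^\circ}\Bigr\}
\]
has finite norm too. Therefore $\|\phi^\tau-\phi\|_\sigma=\|\phi(e^{t\log\phi}-1)\|_\sigma=O(t)$. Since $\phi_k\ge\alpha\psi_k$, all coefficients of $\phi^\tau$ are positive for large $n$, and they sum to one. For large $n$ we also have $\phi^\tau(\Db_\sigma)\subset E$ and $(\phi^\tau)^{1/\tau}=\phi$ on $\Db_\sigma$.

The first model will have outcome law $\phi$ and gain $1$. The second will have outcome law $\phi^\tau$ and gain $\tau$. In both, the sequence of outcomes is independent of $(F,Z)$, so only the laws of $(F,Z)$ remain to be specified.

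\emph{Step 3: the first model.} The reference takes values in $\mathcal Z=\{0,1,\dots,k_0\}\cup\{2D\}$, a set of fixed size. For $1\le k\le D$ define a law $\mu_k$ on $\mathcal Z$ by
\[
\mu_k(z)=\frac1D\quad(1\le z\le k_0),\qquad \mu_k(2D)=\frac1{2D}\Bigl\{k-\frac{k_0(k_0+1)}{2D}\Bigr\},
\]
with the remaining mass at zero. This law has mean $k$, and each of its masses is at least $1/(4D)$. Put
\[
\Pp(F=k,Z=z)=g_{z,k}:=f^\circ_k\mathbf 1\{z=k\}+\xi R^{-k}\mu_k(z)\qquad(1\le k\le D,\ z\in\mathcal Z).
\]
Assign the remaining mass, which tends to $f^\circ(0)>0$, to $F=Z=0$. With $g_z(x)=\sum_{k=1}^Dg_{z,k}x^k$, we have
\begin{equation}\label{eq:first}
\frac{\xi R^{-k}}{4D}\le g_{z,k}\le CR^{-k},\qquad \sum_zz\,g_z(x)=\sum_zx\,g_z'(x).
\end{equation}
The second relation says that $\E[Z\mid F]=F$.

\emph{Step 4: the second model.} We would like to replace $g_z(v)$ by $g_z(v^{1/\tau})$, but this is not a power series. Consider instead
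\[
\ell_z(v)=\frac{g_z(v^{1/\tau})-g_z(v)}{tv}\qquad\text{on }\{u\ge a\}.
\]
On this set $|v|$ is bounded below and $v^{1/\tau}-v=O(t)$. Both $v$ and $v^{1/\tau}$ lie in a fixed disc of radius less than $R$, where $g_z'=O(1)$ by \eqref{eq:first}. Thus $\ell_z=O(1)$. Let $h_z$ be its approximation from Proposition~\ref{prop:approx}, and define
\[
g_z^\sharp(v)=g_z(v)+t\sum_{k<D}h_{z,k}v^{k+1}.
\]
As $\max_E|v|<R$, the omitted tail of $vh_z(v)$ and its derivative are $O(\eps^{b-a})$ on $E$ if $C_1$ is large enough. Note that $t\eps^{-a}=\xi^2$ and $t\eps^{b-a}=\xi^2n^{-1/2}$. Hence
\begin{equation}\label{eq:sharp}
|g^\sharp_{z,k}-g_{z,k}|\le C\xi^2R^{-k},\qquad g_z^\sharp(v)-g_z(v^{1/\tau})=O(\xi^2n^{-1/2})\ \text{ on }E,
\end{equation}
and the second estimate also holds after one differentiation.

The reference condition must hold exactly. Its defect is the polynomial
\[
S(v)=\sum_z\bigl\{\tau v\,(g_z^\sharp)'(v)-z\,g_z^\sharp(v)\bigr\},
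\]
which has degree at most $D$ and no constant term. By \eqref{eq:first}, this sum vanishes when $g_z^\sharp(v)$ is replaced by $g_z(v^{1/\tau})$, and equals $tv\sum_zg_z'(v)$ when it is replaced by $g_z(v)$. Since $t\le\xi^2$, estimate \eqref{eq:sharp} gives
\[
S=O(D\xi^2n^{-1/2})\ \text{ on }E,\qquad |S_k|\le CD\xi^2R^{-k}.
\]
Correct the defect by transferring mass between the reference values $0$ and $1$. That is, put $\tilde g_0=g_0^\sharp-S$, $\tilde g_1=g_1^\sharp+S$, and $\tilde g_z=g_z^\sharp$ for all other $z$. Then
\begin{equation}\label{eq:exact}
\sum_zz\,\tilde g_z(v)=\tau\sum_zv\,\tilde g_z'(v),
\end{equation}
and
\begin{equation}\label{eq:second}
|\tilde g_{z,k}-g_{z,k}|\le CD\xi^2R^{-k},\qquad \tilde g_z(v)-g_z(v^{1/\tau})=O(D\xi^2n^{-1/2})\ \text{ on }E.
\end{equation}
Because $D^2\xi\to0$, the lower bound in \eqref{eq:first} shows that $\tilde g_{z,k}>0$ for $1\le k\le D$. Set $\Pp(\tilde F=k,\tilde Z=z)=\tilde g_{z,k}$, with the remaining mass at $(0,0)$. Taking $v=1$ in \eqref{eq:second} shows that the masses at $(0,0)$ in the two models differ by $O(D\xi^2n^{-1/2})$. We have therefore defined a probability law, and \eqref{eq:exact} says that $\E[\tilde Z\mid\tilde F]=\tau\tilde F$.

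Both seeding laws give positive mass to $1$ and converge to $f^\circ$ in $\|\cdot\|_1$. Both reference second moments differ from the second moment of $f^\circ$ by $O(D^2\xi+D^3\xi^2)=o(1)$. Both models thus lie in $\mathcal P_\delta$ for large $n$, and they have all the additional properties in the statement.

\emph{Step 5: the observations are indistinguishable.} Let $P$ and $\tilde P$ be the two laws of $(Y,Z)$. For each $z$, the series $\sum_y\{\tilde P(y,z)-P(y,z)\}s^y$ equals $\tilde g_z(\phi(s)^\tau)-g_z(\phi(s))$, plus the difference of the masses at $(0,0)$ when $z=0$. By Step 2 and \eqref{eq:second}, it is $O(D\xi^2n^{-1/2})$ on $\Db_\sigma$. Cauchy's estimate gives
\[
|\tilde P(y,z)-P(y,z)|\le CD\xi^2n^{-1/2}\sigma^{-y}.
\]
Cultures with one founder give the lower bound
\[
P(y,z)\ge g_{z,1}\phi_y\ge C^{-1}\xi D^{-1}(y+1)^{-2}\sigma^{-y}.
\]
Consequently
\[
\chi^2(\tilde P,P)\le\frac{CD^3\xi^3}{n}\sum_{y\ge0}(y+1)^2\sigma^{-y}=o(1/n).
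\]

\emph{Step 6: the targets differ.} Since $\phi(0)\in(0,1)$ is fixed, $\tilde p-p=\phi(0)-\phi(0)^\tau$ is of exact order $t$. Evaluating \eqref{eq:first}, \eqref{eq:exact} and \eqref{eq:second} at one gives $\tau\tilde m=m+O(D^2t\eps^{b-a})=m+o(t)$. Hence $m-\tilde m$ is also of exact order $t$. As $t\,n^{\gamma/2}\to\infty$, the proof is complete.
\end{proof}

\end{document}
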